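\documentclass[a4paper,12pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage[colorlinks]{hyperref}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\def\R{\mathbb R}\def\C{\mathbb C}\def\E{\mathbb E}\def\P{\mathbb P}
\def\1{\mathbf 1}
\def\Ac{\mathcal A}\def\Bc{\mathcal B}\def\Dc{\mathcal D}\def\Fc{\mathcal F}
\def\Hc{\mathcal H}\def\Mc{\mathcal M}\def\Nc{\mathcal N}\def\Pc{\mathcal P}
\def\Vc{\mathcal V}
\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{question}[thm]{Question}
\newtheorem{assumption}[thm]{Assumption}
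\numberwithin{equation}{section}

\title[Free deconvolution by a general noise]
{The sharp Cram\'er--Rao bound for free deconvolution by a general noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $V$ be a population matrix with uniform eigenvectors and finitely many
distinct eigenvalues, and let $B$ be an independent noise matrix. Estimating
the spectrum of $V$ from that of $VB$ is a free deconvolution. For a Gaussian
Wishart noise, Chhaibi, Gamboa, Kammoun and Velasco gave a Cram\'er--Rao bound
with an unspecified constant.

We find the optimal constant for a general noise, which may be discrete or
deterministic and need not follow the Marchenko--Pastur law. It is the variance
of the best linear spectral statistic. The main step is a density theorem in a
free product, which shows that the score of the eigenvalues is asymptotically
a linear statistic.
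\end{abstract}

\maketitle
\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

{\bf Estimating a population spectrum: }
Consider a $p\times n$ data matrix $\mathbb X=V^{1/2}\mathbb Y$ with
$p/n\to c>0$. Its sample covariance matrix has the same eigenvalues as $VB$,
where $B=\frac1n\mathbb Y\mathbb Y^T$ is the noise. If the eigenvectors of $V$
are uniformly distributed, the spectral measure of $VB$ approaches the free
convolution $\nu\boxtimes\beta$ of the limiting spectral measures of $V$ and
$B$. The statistician wants $\nu$.

Chhaibi, Gamboa, Kammoun and Velasco \cite[Theorem 2.3]{CGKV} treat the case
where $\nu$ has $q$ atoms and $\mathbb Y$ has i.i.d. Gaussian entries. Their
Cram\'er--Rao bound says that regular, asymptotically unbiased estimators have
errors of order at least $1/n$. It comes from the Wishart likelihood with the
eigenvectors revealed, and its constant is not specified.

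\medskip

{\bf The assumptions: }
Free deconvolution makes sense for any noise, and we keep no Gaussian
structure. We ask that the eigenvalues of $B$ fill finitely many intervals,
stay close to deterministic locations, and have asymptotically Gaussian linear
statistics (Assumption \ref{ass}). The spectrum of $B$ may be deterministic.
There is then no likelihood to start from: once the eigenvectors of $V$ are
revealed, the laws of $V^{1/2}BV^{1/2}$ are in general mutually singular.

\begin{question}
For a general noise, what is the smallest asymptotic variance with which the
atoms of $\nu$ can be estimated from the eigenvalues of $VB$? Can the fine
structure of these eigenvalues be used to beat the method of moments?
\end{question}

We compute this variance, and the answer to the second question is no.

\subsection{Reformulation through free probability}
For a compactly supported law $\lambda\ne\delta_0$ on $[0,\infty)$, put
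$M_\lambda(z)=\int\frac{t}{z-t}\lambda(dt)$. We write $\mu=\nu\boxtimes\beta$
and $M=M_\mu$. The Hilbert--Schmidt norm of matrices and tensors is $|\cdot|$.

\begin{thm}[Summary of the known results that we use]\label{thm:known}
Let $U$ be Haar distributed on $O(p)$. Let $D,B$ be deterministic non-negative
matrices of bounded norm, with limiting spectral measures $\nu,\beta$, and let
$A=U^TDU$.
\begin{enumerate}
\item The matrices $A$ and $B$ are asymptotically free. Moreover
$\frac1p\E\tr(AB)^k$ is a polynomial of bounded degree in the normalized traces
of powers of $D$ and $B$, whose coefficients converge to those of the free
formula.
\item If $F(A)$ is $1$-Lipschitz as a function of $U$, then
$\P(|F-\E F|\ge t)\le2e^{-(p-2)t^2/24}$. In particular the centered trace of a
polynomial in $A,B$ is bounded in every $L^r$.
\item There are analytic maps $\omega_1,\omega_2:\C_+\to\C_+$, which extend by
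reflection and have a simple pole at infinity, such that
\begin{equation}\label{eq:sub}
M=M_\nu\circ\omega_1=M_\beta\circ\omega_2,\qquad
\omega_1\omega_2=z\,\frac{1+M}{M}.
\end{equation}
\end{enumerate}
\end{thm}

\begin{proof}[Pointers to proof]
For (1) see \cite{CS}. Item (2) is \cite[Theorem 5.17]{Meckes}, since $A$ has
the same law when $U$ is uniform on $SO(p)$. Item (3) is multiplicative
subordination \cite{Biane,BB}, written in the variable $1/z$.
\end{proof}

\subsection{Literature review}
Most of the literature concerns upper bounds. For atomic populations and a
Marchenko--Pastur noise, estimators based on moments or contour integrals were
built and analyzed in \cite{RMSE,Mestre,BCY,YCND}. Rao, Mingo, Speicher and
Edelman \cite{RMSE} maximize the Gaussian approximation to the law of finitely
many traces. Our result says that, as the number of traces grows, they carry
all the information. Nonparametric estimators appear in \cite{KV,Deitmar}.
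Deconvolution by a general noise was developed in \cite{ATV}, with error bounds
by Tarrago \cite{Tarrago}.

Among lower bounds, the closest work is \cite{CGKV}. Onatski, Moreira and Hallin
\cite{OMH} showed that the log-likelihood ratio of the eigenvalues is
asymptotically a linear statistic for a subcritical spike on a white Gaussian
population. Both papers rely on the Wishart density. We know of no published
sharp bound for a general noise.

Several of our tools are borrowed. Obtaining scores by integration by parts is
the Malliavin approach to local asymptotic normality \cite{Gobet}. The
fluctuations of traces are those of second order freeness \cite{MP}, which we
rederive from Schwinger--Dyson equations in the manner of \cite{GN}. For the
covariance of linear statistics in the unitary case, see \cite{Vasilchuk}.
Other debts are indicated where they occur.

\subsection{Structure of the paper}
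Section \ref{sec:main} states the results. The proof has three parts.
\begin{itemize}
\item Section \ref{sec:free} proves the density theorem in the free product.
\item Section \ref{sec:calc} deduces that scores are linear statistics, and
controls the dependence on the noise.
\item Section \ref{sec:CR} proves local asymptotic normality (LAN), and then the
Cram\'er--Rao bound.
\end{itemize}
Appendix \ref{app} contains a spectral gap estimate.

\section{Main results}\label{sec:main}

\subsection{Statistical aspects}

\subsubsection{The model}
Fix $q\ge2$. Let $E_1,\dots,E_q$ be coordinate projections with sum $I_p$ and
known ranks $p_i$, where $p_i/p\to w_i>0$. The atoms $x_i=e^{\vartheta_i}$ are
distinct, and
\[
D_\vartheta=\sum_ix_iE_i,\qquad \nu_\vartheta=\sum_iw_i\delta_{x_i}.
\]
The population matrix is $A=U^TD_\vartheta U$, with $U$ Haar distributed. The
noise $B\ge0$ is independent of $U$, and its law is known. We observe the
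spectrum $\Lambda$ of $AB$. Throughout, $\Nc$ is an independent standard normal
variable.

\begin{assumption}[The noise]\label{ass}
There are $\delta\in(0,\frac14)$ and deterministic matrices
$B^\circ=\diag(b_1^\circ,\dots,b_d^\circ,0,\dots,0)$, with
$b_1^\circ\le\dots\le b_d^\circ$ and $d=d_p$, such that the following hold.
\begin{itemize}
\item[(N1)] The spectral measure of $B^\circ$ converges to a law $\beta$ with
bounded density on $(0,\infty)$. Either $d=p$ (the invertible case) or
$\beta(\{0\})>0$ (the singular case).

The $b_j^\circ$ lie in a union $J_p$ of a fixed number of intervals. These
converge to disjoint non-degenerate compact intervals with union
$J\subset(0,\infty)$. Every interval $I\subset J_p$ with $|I|\ge p^{-\delta}$
contains at least $\delta p|I|^{2-\delta}$ of the $b_j^\circ$.

\item[(N2)] With probability tending to one, $B$ is \emph{rigid}: it has rank
$d$, and its ordered non-zero eigenvalues satisfy
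$\sum_j(b_j-b_j^\circ)^2\le p^{-2\delta}$.

\item[(N3)] For every smooth $\phi$, the variable
$\xi_B(\phi)=\sum_j\big(\phi(b_j)-\phi(b_j^\circ)\big)$ converges in law to a
Gaussian variable $\xi(\phi)$, possibly degenerate or non-centered.
\end{itemize}
\end{assumption}

Nothing is assumed about $\mu$. Its clusters may be separated, merged, or touch
at a cusp.

\subsubsection{The statement}
Let $\Pc$ be the span of the polynomials and, in the invertible case, of
$\log$. For $\phi\in\Pc$, let $\dot\mu(\phi)\in\R^q$ be the gradient of
$\vartheta\mapsto\int\phi\,d(\nu_\vartheta\boxtimes\beta)$. Let
$\sigma(\phi,\tilde\phi)$ be the covariance of the Gaussian limit of the linear
statistics of $\Lambda$.

Both are explicit (Lemma \ref{lem:LSS}). Put $\phi_z(t)=\log(1-t/z)$ and
$\Delta F=F(z)-F(\tilde z)$. Then, as power series in $1/z$ and $1/\tilde z$,
\begin{equation}\label{eq:explicit}
\begin{aligned}
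\dot\mu(\phi_z)_i&=-\frac{w_ix_i}{\omega_1(z)-x_i},\\
\sigma(\phi_z,\phi_{\tilde z})&=
2\log\frac{\Delta\omega_1\,\Delta\omega_2}{\Delta z\,\Delta(1/M)}
+\Cov\big(\xi(\phi_{\omega_2(z)}),\xi(\phi_{\omega_2(\tilde z)})\big).
\end{aligned}
\end{equation}
Also $\dot\mu(\log)=w$, and the fluctuation of the statistic of $\log$ is
$\xi(\log)$.

The map $\dot\mu$ is onto. Indeed the moments of $\mu$ are invertible triangular
functions of those of $\nu_\vartheta$, whose Jacobian is of Vandermonde type. So
we can define a non-negative $q\times q$ matrix $\Vc$ by
\begin{equation}\label{eq:V}
u^T\Vc u=\inf\{\sigma(\phi,\phi):\ \phi\in\Pc,\ \dot\mu(\phi)=u\}.
\end{equation}

\begin{thm}[Sharp Cram\'er--Rao bound]\label{thm:main}
Let Assumption \ref{ass} hold and let $u\in\R^q$.
\begin{enumerate}
\item Let $\ell:[0,\infty)\to[0,\infty)$ be bounded, continuous and
non-decreasing. Put
\[
\mathcal R_p(R)=\inf_{\hat t}\sup_{|h|\le R}\E_{\vartheta+h/p}\,
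\ell\big(p\,|\hat t(\Lambda)-u\cdot(\vartheta+h/p)|\big),
\]
where the infimum is over all measurable functions of the spectrum. Then
\[
\lim_{R\to\infty}\liminf_{p\to\infty}\mathcal R_p(R)
=\lim_{R\to\infty}\limsup_{p\to\infty}\mathcal R_p(R)
=\E\,\ell\big(\sqrt{u^T\Vc u}\;|\Nc|\big).
\]
\item Let $\hat\vartheta(\Lambda)$ be regular: under $\vartheta+h/p$, the vector
$p(\hat\vartheta-\vartheta-h/p)$ has a limit law that does not depend on $h$.
Then
\[
\liminf_{p\to\infty}p^2\Var(u\cdot\hat\vartheta)\ge u^T\Vc u .
\]
\item In the singular case $\Vc$ is positive definite. In the invertible case
$u^T\Vc u>0$ for all $u\notin\R w$.
\end{enumerate}
\end{thm}

The exception in (3) is needed: a deterministic invertible noise reveals
$\det A$ exactly.

\begin{proof}[Sketch of proof]
The full proof ends in Section \ref{sec:end}. It goes as follows.
\begin{itemize}
\item A spectral gap lets us replace a change of $D$ or $B$ by a rotation of $U$
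with the same effect on $\Lambda$. Its divergence is a score.
\item We may subtract any motion that leaves $\Lambda$ fixed. By Theorem
\ref{thm:free}, what is left is a linear statistic.
\item This gives LAN (Theorem \ref{thm:LAN}), and then the minimax bound.
\qedhere
\end{itemize}
\end{proof}

The speed alone requires much less.

\begin{thm}\label{thm:speed}
Suppose only that $\|B\|\le C$ with probability tending to one, and that the
spectral measure of $B$ converges in probability to a law without atoms. Then
there is $c_0>0$ such that, for each $i$,
\[
\liminf_{p\to\infty}\,\inf_{\hat t}\sup_{|h|\le1}\P_{\vartheta+h/p}
\big(p\,|\hat t(\Lambda)-\vartheta_i-h_i/p|\ge c_0\big)\ge\tfrac14 .
\]
\end{thm}

\subsection{Examples}
Any deterministic $B=B^\circ$ satisfying (N1) is allowed, and then $\xi=0$. For
instance, one may take the quantiles of any density that is bounded above and
below on $J$. The second example is the sample covariance model.

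\begin{corollary}\label{cor:iid}
Let $B=\frac1n\mathbb Y\mathbb Y^T$ with $p/n\to c\in(0,\infty)\setminus\{1\}$.
Let the entries of $\mathbb Y$ be i.i.d. with a fixed law of mean $0$, variance
$1$ and fourth cumulant $\kappa$, all of whose moments are finite. Then Theorem
\ref{thm:main} holds with
\[
\Vc=\Vc_0+c\kappa\,\1\1^T,\qquad \Vc_0\ge\diag(2c/w_i),
\]
where $\Vc_0$ is the matrix for Gaussian entries. In particular, a regular
estimator $\hat x(\Lambda)$ of the atoms satisfies
\[
\liminf_{n\to\infty}n^2\Var\hat x_i\ \ge\ \frac{x_i^2\,\Vc_{ii}}{c^2}
\ \ge\ \frac{x_i^2}{c}\Big(\frac2{w_i}+\kappa\Big)>0 .
\]
\end{corollary}

\subsection{Further comments}\

\medskip

{\bf Comparison with \cite{CGKV}: }
The bound there is printed with a factor $n$ in front of the variance. Its local
scale is $1/n$, so we read this factor as $n^2$. For Gaussian entries the density
of $\mathbb X$ depends only on $\Lambda$, so our bounds apply to all estimators.
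In \cite{CGKV} the multiplicities are random, with a law that does not depend on
the atoms. Our lower bounds are proved for Bayes risks, so they extend by
conditioning to such multiplicities whenever $p_i/p\to w_i$ in probability.

\medskip

{\bf Why only the spectrum is observed: }
For non-Gaussian entries some restriction is necessary. Take uniform signs and
$c<1$. With probability tending to one, the only sign vectors in the row space of
$\mathbb X$ are the rows of $\mathbb Y$ and their opposites \cite{Odlyzko}. The
full data matrix then determines $V$ exactly.

\medskip

{\bf What is not proved: }
Sharpness is for known multiplicities and in the local minimax sense, so the
estimator used for the upper bound may depend on the center $\vartheta$. With a
hard edge, as when $c=1$, we obtain the speed (Theorem \ref{thm:speed}) but not
the constant.

\section{Analytic aspects of the free product}\label{sec:free}

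Let $a,b$ be free with laws $\nu,\beta$ under a trace $\tau$. Let $e$ be the
projection on the kernel of $b$, and let $m=a^{1/2}ba^{1/2}$, which has law
$\mu$. Let $\Ac$ be the real unital algebra generated by $a,b,e$. It contains
every function of $a$. Transposition reverses products. We put
$\langle X,Y\rangle=\tau(X^TY)$, extended \emph{bilinearly} to complex
coefficients, and $\|\cdot\|$ is the norm of $L^2(\tau)$.

A \emph{letter} of type $1$ or $2$ is a bounded function of $a$ or of $b$ with
trace zero. A \emph{word} is a product of letters of alternating types. By
freeness, words with different patterns of types are orthogonal, and for equal
patterns the inner product factors over the letters. So the words of pattern
$(12)^k$ span $\Hc^{\otimes k}$, where $\Hc=L_0^2(\nu)\otimes L_0^2(\beta)$.

Let $X^{(l)}$ be the component of $X$ on words of length $l$. Let $H^{1/2}$ be
the completion of $\Ac$ for the norm
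\[
\|X\|_{1/2}^2=\sum_l(1+l)\|X^{(l)}\|^2 .
\]
Multiplication by an element of $\Ac$ changes lengths by a bounded amount, so it
is bounded on $H^{1/2}$.

Let $\partial:\Ac\to\Ac\otimes\Ac$ be Voiculescu's liberation derivation
\cite{Voiculescu}, given by $\partial a=a\otimes1-1\otimes a$ and
$\partial b=\partial e=0$. It sends a word to a signed sum of its cuts. Each
internal cut appears once, and different cuts are orthogonal. Hence
\begin{equation}\label{eq:der}
\|X\|_{1/2}^2\asymp\|X\|^2+\|\partial X\|^2 .
\end{equation}

Call $X$ \emph{even} if $X=\sum_{k\ge1}(X_k-X_k^T)$ with
$X_k\in\Hc^{\otimes k}$ real. Define
\[
\mathfrak h=\{bK_1+K_2a+Ze:\ K_1,K_2,Z\in\Ac,\ K_i^T=-K_i\}.
\]
For matrices, the elements of $\mathfrak h$ will be motions that fix every
eigenvalue of $AB$. The next theorem says that they approximate the even motions
that fix the limiting moments.

\begin{thm}[Density theorem]\label{thm:free}
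Let $X\in H^{1/2}$ be even, with $\langle X,(ab)^k\rangle=0$ for all $k\ge1$.
Then $X$ lies in the closure $\overline{\mathfrak h}$ of $\mathfrak h$ in
$H^{1/2}$.
\end{thm}

\subsection{The resolvent}
For non-real $z$, put
\[
s=1+M,\quad f_1=\frac{\omega_1}{\omega_1-a},\quad
f_2=\frac{\omega_2}{\omega_2-b},\quad \mathring f_i=f_i-s,\quad
v=\frac{\mathring f_1\mathring f_2}{sM}.
\]
By \eqref{eq:sub} the $\mathring f_i$ are letters, so $v\in\Hc$. The following
factorization is in the spirit of Haagerup \cite{Haagerup}.

\begin{lemma}
We have $\|v\|<1$ and
\begin{gather}
f_1(1-ab/z)f_2=s(1-v),\qquad Q:=(1-v)^{-1}=\sum_{k\ge0}v^k,\label{eq:fact}\\
1-\langle v(z),v(\tilde z)\rangle
=\frac{\Delta z\,\Delta(1/M)}{\Delta\omega_1\,\Delta\omega_2}.\label{eq:kernel}
\end{gather}
For even $X$,
\begin{equation}\label{eq:HX}
H_X(z):=\langle X,(1-ab/z)^{-1}\rangle=\sum_{k\ge1}\langle X_k,v^k\rangle .
\end{equation}
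\end{lemma}

\begin{proof}
By \eqref{eq:sub}, $f_1(1-ab/z)f_2=f_1f_2-\frac sM(f_1-1)(f_2-1)$, which equals
$s-\mathring f_1\mathring f_2/M$. So $Q$ exists and is analytic in $z$. Its
components are the $v^k$ for large $z$, hence for all $z$. They are square
summable, so $\|v\|<1$.

With tildes for values at $\tilde z$, partial fractions give
\[
\tau\big(\mathring f_i(z)\mathring f_i(\tilde z)\big)
=\frac{\omega_iM\tilde s-\tilde\omega_i\tilde Ms}{\tilde\omega_i-\omega_i}.
\]
Multiplying these two identities and using \eqref{eq:sub} gives
\eqref{eq:kernel}. Finally,
\[
(1-ab/z)^{-1}=\frac{f_2Qf_1}{s}
=\sum_{k\ge0}\big(sv^k+\mathring f_2v^k+v^k\mathring f_1+M(v^T)^{k+1}\big),
\]
and \eqref{eq:HX} follows because $s-M=1$.
\end{proof}

The next lemma is close to the regularity results of \cite{BES,Ji}.

\begin{lemma}\label{lem:boundary}\
\begin{enumerate}
\item $M$ is bounded and has bounded valence on $\C_+$. The functions $M$, $v$ and
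$\omega_i$ (with values in the Riemann sphere) extend continuously to
$(0,\infty)$. We have $t\mu(dt)=\rho(t)dt$, where $\rho=-\Im M/\pi$ has compact
support in $(0,\infty)$. There is a finite set $\Sigma\subset(0,\infty)$ such
that $\Bc=\supp\rho\setminus\Sigma$ is open, $\rho>0$ on $\Bc$, and all these
functions are analytic on $\Bc$.
\item Near a point where $\rho>0$, the $\omega_i$ stay in a compact subset of
$\C_+$, $\|v\|$ is bounded below, and $|\langle v,v\rangle|\le\theta\|v\|^2$ for
some $\theta<1$.
\item On $\Bc$ we have $|M'|\,|1-\langle v,v\rangle|\le C$.
\item If $x_0\in\partial\Bc$ and $\rho(x_0)=0$, there is an integer $N\ge2$ such
that $\rho\asymp|x-x_0|^{1/N}$ and $|M'|\asymp|x-x_0|^{1/N-1}$ on $\Bc$ near $x_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Regard $\|\mathring f_1\|$ as a function of $\omega_1$ on the sphere. It
vanishes only at $0$ and $\infty$, to first order, and there $s$ or $M$ vanishes.
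Near an atom it is comparable to $|M|$, because $w_i<1$. Thus
$\|\mathring f_1\|\ge|sM|/(C(1+|M|))$. Since $\|v\|<1$, we get
\[
\int\frac{t^2\beta(dt)}{|\omega_2-t|^2}\le C\big(1+|M_\beta(\omega_2)|\big)^2 .
\]
Let $r=\dist(\omega_2,J)$ be small. By (N1) the left side is at least
$r^{-\delta}/C$ and the right side is at most $C\log^2r$. So $\omega_2$ stays away
from $J$. Hence $M$ is bounded, and $\omega_1$ stays away from the atoms.

Consider the analytic curve $\{M_\nu(\omega_1)=M_\beta(\omega_2)\}$ in
$(\hat\C\setminus\supp\nu)\times(\hat\C\setminus J)$. The map
$(\omega_1,\omega_2)$ lifts to a map $\iota$ from $\C_+$ into one component of its
normalization, with relatively compact image. On this component $M$, $v$ and
$z=\omega_1\omega_2M/s$ are meromorphic, and $\iota$ is a right inverse of $z$. So
$\iota$ is injective, and $M$ has bounded valence on $\C_+$.

The cluster set of $\iota$ at $x_0>0$ is connected and lies in a fiber of $z$, so
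it is a point. Hence $M$, $\omega_i$ and $v$ have convergent Puiseux expansions at
$x_0$, without polar part for the bounded functions $M$ and $v$. The support of
$\rho$ avoids $0$ because $m^2\ge(\min x_i)(\min J)\,m$. Compactness gives the
finite set $\Sigma$.

(2) At such a point $M$ is not real, so neither are the $\omega_i$. The values of
$f_2$ on $J$ lie on a circle, hence not on a line. So
$|\tau(\mathring f_2^2)|<\|\mathring f_2\|^2$.

(3) Letting $\tilde z\to z$ in \eqref{eq:kernel} gives
\[
M'\,(1-\langle v,v\rangle)=-M_\nu'(\omega_1)M_\beta'(\omega_2)/M^2 .
\]
The numerator is $O\big((1+|\omega_1|)^{-2}(1+|\omega_2|)^{-2}\big)$. Moreover
$|M|(1+|\omega_1\omega_2|)=|M|+|z||1+M|$ is bounded below on $\Bc$.

(4) Here $\omega_i(x_0)$ is real or infinite, and $M_\nu,M_\beta$ are locally
invertible at such points. So $z$ is an analytic function of $M$ with real
coefficients, say $z-x_0\sim c_1(M-M(x_0))^N$. For real $z$, the roots with a real
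leading term are exactly real. On $\Bc$ the leading term is therefore not real.
This forces $N\ge2$ and gives both estimates.
\end{proof}

\subsection{Two estimates}
For $Y\in L^2(\tau)$, let $\psi_Y(m)$ be its orthogonal projection on the
functions of $m$. The first estimate is a free analogue of the two-resolvent
bounds behind eigenstate thermalization \cite{CES}.

\begin{lemma}\label{lem:two}
Let $Y\in\Ac$. For $z=x+i\eta$, with $x$ in a compact subset of $\Bc$ and
$\eta>0$ small,
\[
\big\|(z-m)^{-1}\big(Y-\psi_Y(m)\big)(\bar z-m)^{-1}\big\|\le C/\eta .
\]
\end{lemma}

\begin{proof}
A bar denotes the value at $\bar z$. The elements $f_i^{\pm1}$, $s^{\pm1}$ and
$M^{\pm1}$ are bounded, and $ab=a^{1/2}ma^{-1/2}$. So \eqref{eq:fact} gives
$\|Q\|_{\rm op}\le C/\eta$ and
\[
\sum_k\|v\|^{2k}=\|Q\|^2\le C/\eta .
\]
Consider combinations $W$ of words, with bounded lengths, letters and
coefficients. Write $W\equiv W'$ if $\|Q(W-W')\bar Q\|\le C/\eta$. Since
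$Q(1-v)=1$, we have $W\equiv vW\equiv W\bar v$.

We claim that $W\equiv0$ if $W$ is a word of pattern $(12)^l$ with $l\ge0$. Indeed
$Q W\bar Q=\sum_{i,j}v^iW\bar v^j$, and each term is a word. Terms with different
values of $i+j$ are orthogonal. In the Hermitian product of $v^iW\bar v^j$ and
$v^{i+r}W\bar v^{j-r}$, a factor $\bar v$ faces a factor $v$ in at least $r-l$
places. By Lemma \ref{lem:boundary}(2), this product is at most
$C\theta^r\|v\|^{2(i+j)}$ in modulus. The sum over $i,j,r$ is at most $C\eta^{-2}$,
which proves the claim.

Now reduce a general word. If it begins with type $2$, multiply it on the left by
$v$ and recenter. This gives words beginning with type $1$, and possibly one word
shorter by two letters. If it begins and ends with type $1$, multiply it on the
right by $\bar v$. This gives words of pattern $(12)^l$ and one more term. That
term is the word without its last two letters or, if there was only one letter, a
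multiple of $\mathring f_2(\bar z)$. By induction,
\[
W\equiv\lambda(W)\,\mathring f_2(\bar z)\quad\text{with $\lambda(W)$ bounded.}
\]

Apply this to $W_Y=f_1a^{1/2}Ya^{-1/2}\bar f_2$. Up to bounded invertible factors
on both sides, which do not depend on $Y$, the element $QW_Y\bar Q$ equals
$(z-m)^{-1}Y(\bar z-m)^{-1}$. For $Y=1$ its norm is at least $\eta^{-3/2}/C$,
because $\rho(x)>0$. Since $\|Q\mathring f_2(\bar z)\bar Q\|\le C\eta^{-3/2}$, the
number $|\lambda(W_1)|$ is bounded below. With $t=\lambda(W_Y)/\lambda(W_1)$ we
obtain
\[
\|(z-m)^{-1}(Y-t)(\bar z-m)^{-1}\|\le C/\eta .
\]
Projecting orthogonally to the functions of $m$ concludes.
\end{proof}

For a real function $F$, put $[F]^2=\iint\frac{(F(x)-F(y))^2}{(x-y)^2}\,dx\,dy$.
Define
\[
\mathsf n(\psi)^2=[\psi\rho]^2+\int_\Bc\psi^2\rho\,(1+|M'|)\,dx .
\]

\begin{lemma}\label{lem:hardy}
Let $X\in\Ac$ be even, $Y=a^{1/2}Xa^{-1/2}$ and $\psi=\psi_Y$. Then $\psi$ is
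bounded, it is analytic on $\Bc$, and $\mathsf n(\psi)\le C\|X\|_{1/2}$ with $C$
independent of $X$.
\end{lemma}

\begin{proof}
We have $|\psi|\le\|Y\|_{\rm op}$, $\tau(Y)=0$ and
$\langle X,(ab)^k\rangle=\tau(Ym^k)$. Hence
$H_X(z)=\int\frac{\psi(t)\rho(t)}{z-t}dt$ and $\psi\rho=-\Im H_X/\pi$, which is
analytic on $\Bc$ by \eqref{eq:HX}.

\medskip

{\bf Step 1: The term $[\psi\rho]$.}
Its square is a constant multiple of the Dirichlet integral $\int_{\C_+}|H_X'|^2$.
Let $\lambda$ be a finitely supported complex measure of mass zero on $\C_+$. Up to
a constant, its squared norm in the dual of the Dirichlet space is
\[
\mathcal E(\lambda)=-\iint\log\frac{z-\bar z'}{i}\,\lambda(dz)\bar\lambda(dz')
=\int_0^\infty\Big|\int e^{itz}\lambda(dz)\Big|^2\frac{dt}t\ge0 .
\]
The maps $1/M,\omega_1,\omega_2$ preserve $\C_+$. Taking logarithms in
\eqref{eq:kernel} with $\tilde z=\bar z'$ gives
\[
\sum_{k\ge1}\frac1k\Big\|\int v^kd\lambda\Big\|^2
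=\mathcal E(\lambda)+\mathcal E((1/M)_*\lambda)
-\mathcal E(\omega_{1*}\lambda)-\mathcal E(\omega_{2*}\lambda).
\]
By \eqref{eq:HX} and Cauchy--Schwarz,
\[
\Big|\int H_X\,d\lambda\Big|^2\le
C\|X\|_{1/2}^2\big(\mathcal E(\lambda)+\mathcal E((1/M)_*\lambda)\big).
\]
By the Riesz representation theorem, $H_X=F_1+F_2\circ(1/M)$ for analytic
functions $F_1,F_2$ with Dirichlet integrals at most $C\|X\|_{1/2}^2$. Since $1/M$
has bounded valence, the same bound holds for $H_X$.

\medskip

{\bf Step 2: The weighted term.}
We have $\int\psi^2\rho\le C\|X\|^2$. By Lemma \ref{lem:boundary}(2) and (3), $M'$
is bounded near points where $\rho>0$. It remains to treat a neighborhood of a
point $x_0$ as in Lemma \ref{lem:boundary}(4). Split its intersection with $\Bc$
into the sets $I_j$ on which $2^j\le|x-x_0|^{1/N-1}<2^{j+1}$.

On $I_j$, write $\psi=\psi^{\le}+\psi^{>}$, according to $k\le2^j$ or $k>2^j$ in
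\eqref{eq:HX}. First,
\[
\int_{I_j}(\psi^>)^2\rho\,|M'|\le C2^j\sum_{k>2^j}\|X_k\|^2,
\]
and the sum over $j$ is at most $C\|X\|_{1/2}^2$. Next, on $I_j$,
\[
\|\Im v^k\|^2=\tfrac12\big(\|v\|^{2k}-\Re\langle v,v\rangle^k\big)
\le\tfrac k2|1-\langle v,v\rangle|\le Ck2^{-j}.
\]
Also $\int_{I_j}|M'|/\rho\le C\int_{I_j}|x-x_0|^{-1}dx\le C$. Therefore
\[
\int_{I_j}(\psi^\le)^2\rho\,|M'|
\le C2^{-j}\Big(\sum_{k\le2^j}\sqrt k\,\|X_k\|\Big)^2 .
\]
By the discrete Hardy inequality, the sum over $j$ is at most
$C\sum_kk\|X_k\|^2$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:free}}\

\medskip

{\bf Step 1: Change of variable.}
The map $X\mapsto Y=a^{1/2}Xa^{-1/2}$ is an automorphism of $H^{1/2}$. Let
$\mathfrak k$ be the image of $\overline{\mathfrak h}$. It contains $K$ and $mK$ for
every antisymmetric $K\in H^{1/2}$, and every $Y\in H^{1/2}$ with $Ym=0$.

It follows that $\mathfrak k$ contains $[m,W]$ for all $W\in H^{1/2}$. For symmetric
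$W$ this commutator is antisymmetric. For antisymmetric $W$ it equals
$2mW-(mW+Wm)$. Moreover $\mathfrak k$ is stable under transposition.

\medskip

{\bf Step 2: Functions of $m$.}
If $\phi$ is smooth, polynomial approximation shows that the components of $\phi(m)$
decrease faster than any power of their length. The tensor $\partial m$ is a finite
sum of elementary tensors of bounded elements. So $\|\partial\phi(m)\|$ is at most a
constant times the $L^2(\mu\otimes\mu)$ norm of the difference quotient of $\phi$.
If $\phi(0)=0$, then \eqref{eq:der} gives
\begin{equation}\label{eq:funm}
\|\phi(m)\|_{1/2}^2\le C\int\phi^2\rho
+C\iint\frac{(\phi(x)-\phi(y))^2}{(x-y)^2}\rho(x)\rho(y)\,dx\,dy .
\end{equation}
For $\phi\in C_c^\infty(\Bc)$ we use the ground state identity (compare \cite{FLS})
\[
\rho_x\rho_y(\phi_x-\phi_y)^2=(\phi_x\rho_x-\phi_y\rho_y)^2
-(\phi_x^2\rho_x-\phi_y^2\rho_y)(\rho_x-\rho_y).
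\]
It turns the double integral into $[\phi\rho]^2-2\int\phi^2\rho\,\Re M'$. Hence
\begin{equation}\label{eq:funm2}
\|\phi(m)\|_{1/2}\le C\,\mathsf n(\phi),\qquad\phi\in C_c^\infty(\Bc).
\end{equation}

\medskip

{\bf Step 3: Removing the non-spectral part.}
Let $X,Y,\psi$ be as in Lemma \ref{lem:hardy}, and let $\chi\in C_c^\infty(\Bc)$. We
show that $Y_0=\chi(m)(Y-\psi(m))$ lies in $\mathfrak k$. By Step 2, its components
decrease rapidly.

Consider the joint spectral measure of $Y_0$ for left and right multiplication by
$m$. By Lemma \ref{lem:two}, it gives mass $O(\eta^2)$ to each square
$[x-\eta,x+\eta]^2$. So it gives mass $O(\eta)$ to the strip $\{|x-y|\le\eta\}$.

For odd $N$, let $T_N$ be the Chebyshev polynomial and put
$k_N(t)=T_N(y)/(T_N'(0)y)$, where $y=t/(2\|m\|_{\rm op})$. This is a polynomial with
$k_N(0)=1$ and $|k_N(t)|\le C/(1+N|t|)$ on the spectrum of $\ad_m=[m,\cdot]$.
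Therefore $Y_N=k_N(\ad_m)Y_0$ satisfies $\|Y_N\|^2\le C/N$. The operator $k_N(\ad_m)$
is uniformly bounded and changes lengths by $O(N)$. It follows that
\[
\|Y_N\|_{1/2}^2\le CN\|Y_N\|^2+C\le C' .
\]
So $Y_N\to0$ weakly in $H^{1/2}$. By Step 1, $Y_0-Y_N\in\mathfrak k$. A closed
subspace is weakly closed, so $Y_0\in\mathfrak k$.

\medskip

{\bf Step 4: The exceptional points.}
Finite sets have zero $H^{1/2}(\R)$ capacity. So there are smooth
$0\le\chi_j\le1$, equal to $1$ near $\Sigma$, with supports shrinking to $\Sigma$ and
$[\chi_j]\to0$. By \eqref{eq:funm}, $\chi_j(m)Y\to0$ in $H^{1/2}$.

The projection $e_0$ on the kernel of $m$ is a smooth function of $m$, and
$e_0Y\in\mathfrak k$ by Step 1. Apply Step 3 and \eqref{eq:funm2} with
$\chi=(1-\chi_j)1_\Bc$. We have $[\chi_j\psi\rho]\to0$, because $\psi\rho$ is bounded
and $[\psi\rho]<\infty$. We conclude that
\begin{equation}\label{eq:dist}
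\dist_{H^{1/2}}(X,\overline{\mathfrak h})\le C\,\mathsf n(\psi)
\qquad\text{for all even }X\in\Ac .
\end{equation}

\medskip

{\bf Step 5: Conclusion.}
Let $X$ be as in the theorem. Its function $\psi$ vanishes $\rho$-almost everywhere.
Take even $X^j\in\Ac$ converging to $X$ in $H^{1/2}$, with functions $\psi^j$. Then
$\psi^j\to0$ in $L^2(\rho)$. By Fatou's lemma and Lemma \ref{lem:hardy},
\[
\mathsf n(\psi^j)\le\limsup_{l\to\infty}\mathsf n(\psi^j-\psi^l)
\le C\|X^j-X\|_{1/2}\longrightarrow0 .
\]
Now \eqref{eq:dist} gives $X\in\overline{\mathfrak h}$. \qed

\section{Calculus on the orthogonal group}\label{sec:calc}

In this section $B$ is deterministic and, unless stated otherwise, rigid. The atoms
of $D$ may depend on $p$ and converge to the $x_i$. All statements hold along any
such sequence, so they are uniform over rigid $B$ and over parameters
$\vartheta+h/p$ with $h$ bounded. Let $P_0$ be the projection on $\ker B$ in the
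singular case, and $P_0=0$ otherwise.

In the invertible case $\det(AB)$ is not random, so we add an auxiliary scale noise.
Fix $\epsilon>0$ in that case, and put $\epsilon=0$ in the singular case. Let
$P_{h,B}$ be the law of
\[
\Lambda^\epsilon=e^{\epsilon\Nc/p}\Lambda
\]
under $\vartheta+h/p$. Constants may depend on $\epsilon$, which is sent to zero in
Section \ref{sec:end}.

Total variation can be tested on smooth compactly supported functions $\Phi$ of the
characteristic polynomial, with $|\Phi|\le1$. For such a function, put
$\Psi(U,B)=\E_\Nc\Phi(\Lambda^\epsilon)$. All estimates below are uniform in $\Phi$.

\subsection{Transferring derivatives to the rotation}
Let $\Mc=M_p(\R)$. For antisymmetric $K$, let $\nabla_K$ be the derivative along
$U\mapsto Ue^{tK}$, so that $\nabla_KA=[A,K]$. For every tensor field $\Theta$,
\begin{equation}\label{eq:IBP}
|\E\langle\Theta,\nabla^j\Psi\rangle|\le\|\Psi\|_{L^2}\|\nabla^j\Theta\|_{L^2}.
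\end{equation}
Indeed, the non-negative Laplacian $\mathsf C$ of $O(p)$ commutes with $\nabla$, so
$\|\nabla^jF\|_{L^2}=\|\mathsf C^{j/2}F\|_{L^2}$. One moves $\mathsf C^{j/2}$ from
$\Psi$ to $\Theta$ and applies Cauchy--Schwarz.

For $X\in\Mc$, let $\Dc_X$ be the derivative along $B\mapsto e^{tX}Be^{tX^T}$. On
$\Psi$, it agrees with the derivative along $A\mapsto e^{tX^T}Ae^{tX}$. For
antisymmetric $K$ and any $Z$, we therefore have
\begin{equation}\label{eq:ward}
\Dc_K\Psi=\nabla_K\Psi,\qquad\Dc_{BK}\Psi=\Dc_{KA}\Psi=\Dc_{ZP_0}\Psi=0 .
\end{equation}
For symmetric $Z$, define
\[
\mathsf GZ=2B[B,Z]+2[Z,A]A+
\begin{cases}\frac1p(\tr Z)I&\text{in the invertible case,}\\
2ZP_0&\text{in the singular case.}\end{cases}
\]
Let $L=\sym\circ\,\mathsf G$, where $\sym X=\frac12(X+X^T)$. This operator is
self-adjoint, with $0\le L\le C_1$. Its quadratic form is $|[A,Z]|^2+|[B,Z]|^2$, plus
$\frac1p(\tr Z)^2$ or $2|ZP_0|^2$.

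\begin{lemma}\label{lem:gap}
There is $\gamma>0$ such that $L\ge\gamma$ with probability at least $1-Ce^{-p/C}$.
With the formulas of the invertible case, this also holds for any bounded sequence
$B$ whose limiting spectral measure has no atoms.
\end{lemma}

The proof is in Appendix \ref{app}. Take a smooth $0\le\theta\le1$, equal to $1$ on
$[0,\frac12]$ and to $0$ on $[1,\infty)$, and put
\[
\Xi=\theta\Big(\operatorname{Tr}\Big[\Big(\frac{C_1-L}{C_1-\gamma/2}\Big)^{2p}\Big]\Big).
\]
For large $p$ we have $\Xi=1$ near $\{L\ge\gamma\}$, and $L\ge\gamma/2$ on
$\supp\Xi$. Each derivative of $\Xi$ is polynomially bounded in $p$ and vanishes
outside an event of exponentially small probability. Once all derivatives have been
moved off $\Psi$, the terms containing a derivative of $\Xi$ are thus negligible.

On $\supp\Xi$, the matrix $TX=X-\mathsf GL^{-1}\sym X$ is antisymmetric. By
\eqref{eq:ward},
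\begin{equation}\label{eq:transfer}
\Dc_X\Psi=\langle TX,\nabla\Psi\rangle+(\tr X)\Psi_1 .
\end{equation}
The last term is absent in the singular case. In the invertible case we used
$\tr LZ=\tr Z$, and we put $\Psi_l=(\Dc_I/p)^l\Psi$. Gaussian integration by parts in
$\Nc$ gives $|\Psi_l|\le C_l$.

To bound the derivatives of $T$, we grade linear maps between tensor powers of $\Mc$,
including the zeroth power $\R$. A map is \emph{constant} if it depends on neither
$U$ nor $B$. The elementary maps are the following.
\begin{itemize}
\item Order $0$: constant maps of norm $O(1)$; and the action on one tensor factor of
$L^{-1}\sym$, or of left or right multiplication by $A$, $B$ or the pseudo-inverse
$B^+$.
\item Order $1$: constant maps of norm $O(\sqrt p)$.
\end{itemize}
A map has \emph{order} $r$ if it is a sum of $O(1)$ compositions of $O(1)$ elementary
maps, each composition having total order at most $r$. Its norm on $\supp\Xi$ is then
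$O(p^{r/2})$. The map $T$ has order $0$ and the trace has order $1$.

Let $\mathrm d_H$ be the derivative along $B\mapsto B+tH$, where $H$ is symmetric and
$HP_0=0$. This motion does not change $P_0$.

\begin{lemma}\label{lem:order}
Let $S$ have order $r$. Its derivative in $U$ or in $B$ has order $r+1$, whether the
direction of differentiation is regarded as an extra input factor or as an extra output
factor.
\end{lemma}

\begin{proof}
Use the Leibniz rule together with $\nabla_KA=[A,K]$, $\mathrm d_HB=H$,
$\mathrm d_HB^+=-B^+HB^+$ and $(L^{-1})'=-L^{-1}L'L^{-1}$. In each term, the direction
enters through exactly one matrix product. Up to projections, transpositions and
permutations of factors, this inserts either the map $Z\otimes Z'\mapsto ZZ'$ or its
adjoint $Z\mapsto\sum_{i,j}e_{ij}\otimes e_{ji}Z$. Both are constant and have norm
$\sqrt p$.
\end{proof}

Let $X=X(U)$ be a smooth matrix field, traceless in the invertible case, with $X$ and
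$\nabla X$ polynomially bounded in $p$. By \eqref{eq:IBP}, \eqref{eq:transfer} and
Lemma \ref{lem:order},
\begin{equation}\label{eq:first}
|\E[\Xi\,\Dc_X\Psi]|\le C\big(\sqrt p\,\|X\|_{L^2}+\|\nabla X\|_{L^2}\big)+o(1).
\end{equation}
This bound uses neither $B^+$ nor the scale noise.

The derivative along $\vartheta+th/p$ is $\Dc_X$ with $X=\frac1{2p}\sum h_iU^TE_iU$.
The trace part of $X$ is handled by the bound on $\Psi_1$. Integrating in $t$ gives
\begin{equation}\label{eq:Lip}
\|P_{h,B}-P_{0,B}\|_{\rm TV}\le C|h|+o(1).
\end{equation}
When $\sum p_ih_i=0$, this holds with $\epsilon=0$ for every $B$ allowed in Lemma
\ref{lem:gap}.

\subsection{Scores are linear statistics}
An element of $\Ac$ can be evaluated on matrices by replacing $1_{\{a=x_i\}},b,e$
with $U^TE_iU,B,P_0$. A \emph{field} is the evaluation of a sequence that converges in
a finite-dimensional subspace of $\Ac$. We use the same letter for a field and for its
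limit.

If $\partial X=\sum x\otimes y$, then $\nabla_KX=\sum xKy$. Summing over an
orthonormal basis of all of $\Mc$ and using asymptotic freeness, we get
$\limsup p^{-1}\|\nabla X\|_{L^2}\le\|\partial X\|$. So \eqref{eq:der} and
\eqref{eq:first} give
\begin{equation}\label{eq:cont}
\tfrac1p\,|\E[\Xi\,\Dc_X\Psi]|\le C\|X\|_{1/2}+o(1)
\end{equation}
for every field $X$, assumed traceless in the invertible case.

For an antisymmetric field $K$, put $\mathsf S(K)=-\frac1p\operatorname{div}K$. Thus
$\frac1p\E[\nabla_KF]=\E[F\,\mathsf S(K)]$ for smooth $F$. Write
$\tr^\circ W=\tr W-\E\tr W$.

The dihedral group of order $2k$ acts on $\Hc^{\otimes k}$ by the rotations and
reflections of a cyclic word that preserve types. Let $\Fc$ be the space of even
$X\in H^{1/2}$ with all $X_k$ invariant. Give it the inner product
$(X,X')=\sum_k2k\langle X_k,X_k'\rangle$, whose norm is equivalent to
$\|\cdot\|_{1/2}$.

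\begin{lemma}\label{lem:fluct}
The following hold up to errors tending to zero in $L^2$.
\begin{enumerate}
\item For every antisymmetric field $K$, there is $K'\in\Fc\cap\Ac$ with
$\mathsf S(K)=\mathsf S(K')$ and $\|K'\|_{1/2}\le\|K\|_{1/2}$.
\item For every polynomial $\phi$, there is $K_\phi\in\Fc\cap\Ac$ with
$\tr^\circ\phi(AB)=\mathsf S(K_\phi)$.
\end{enumerate}
Moreover the $\mathsf S(K)$, for $K\in\Fc\cap\Ac$, converge in law and in second
moments to centered Gaussian variables with covariance $(\cdot,\cdot)$. Finally,
\begin{equation}\label{eq:pair}
(K,K_\phi)=2\langle K,ab\,\phi'(ab)\rangle,\qquad K\in\Fc .
\end{equation}
\end{lemma}

\begin{proof}
Let $W$ be a word with $\partial W=\sum x\otimes y$. The divergence of its
antisymmetric part is $\frac12\sum(\tr x\tr y-\tr x^Ty)$, and has mean zero. Divide
by $p$ and center each term. By Theorem \ref{thm:known}, the terms $\tr x^Ty$ are
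negligible. So are the internal cuts, for which $\tau(x)=\tau(y)=0$. The two end cuts
cancel or are absent when the length is odd.

Hence $\mathsf S(W-W^T)=o(1)$ for odd lengths, and
$\mathsf S(W-W^T)=\tr^\circ W+o(1)$ for the pattern $(12)^k$. The trace is dihedrally
invariant, so (1) follows by averaging. By cyclic reduction, the trace of any field is
a deterministic number plus traces of words of patterns $(12)^k$. This gives (2).

Let $W,W'$ have such patterns, and let $K=W-W^T$. Then $\frac1p\nabla_K\tr W'$ is the
normalized trace of $K$ times the alternating sum of the cyclic shifts of $W'$. It
converges in $L^2$ to $\sum_\pi\langle W,\pi W'\rangle$, the sum being over the
dihedral group. This identifies the covariance. It also gives
\[
\E[e^{it\mathsf S(K)}\mathsf S(K)]=it\,(K,K)\,\E e^{it\mathsf S(K)}+o(1)
\]
for $K\in\Fc\cap\Ac$, and hence asymptotic normality. Finally \eqref{eq:pair} follows
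from $\nabla_K\tr\phi(AB)=2\tr(K^TAB\phi'(AB))$ and density.
\end{proof}

For $\phi\in\Pc$, define the observable statistic
\[
\zeta_p(\phi)=\tr\phi(\Lambda^\epsilon)-\E\tr\phi(U^TD_\vartheta UB^\circ).
\]

\begin{proposition}\label{prop:score}
Let $X$ be a field with deterministic trace, and let $\varepsilon\in(0,1)$. There is
$\phi\in\Pc$, depending only on $\varepsilon$ and on the limit of $X$, such that
$S=\zeta_p(\phi)$ satisfies
\[
\Big|\tfrac1p\E[\Xi\,\Dc_X\Psi]-\E\big[\Phi(\Lambda^\epsilon)(S-\E S)\big]\Big|
\le\varepsilon+o(1).
\]
The limiting variance of $S$ is bounded independently of $\varepsilon$.
\end{proposition}

\begin{proof}
In the invertible case, assume first that $X$ is traceless. The trace term of
$\mathsf G$ then plays no role. In both cases
$Z=C_1^{-1}\sum_{j<N}(1-L/C_1)^j\sym X$ is a field, and
\[
X=\mathsf GZ+K+(1-L/C_1)^N\sym X
\]
with $K$ antisymmetric. By Lemma \ref{lem:gap}, the limit of $(1-L/C_1)^j\sym X$ has
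norm at most $(1-\gamma/C_1)^j\|X\|$. Its length is $O(j)$. So, in $H^{1/2}$, the last
term tends to zero as $N\to\infty$, while $K$ stays bounded. By \eqref{eq:ward},
\eqref{eq:cont} and Lemma \ref{lem:fluct}(1), we may replace $X$ by some
$K'\in\Fc\cap\Ac$ of bounded norm, at an arbitrarily small cost.

Let $K''$ be the component of $K'$ that is orthogonal in $\Fc$ to all the $K_\phi$. By
\eqref{eq:pair} and Theorem \ref{thm:free}, $K''\in\overline{\mathfrak h}$. Hence
\[
K'=K_\phi+X_1+X_2,
\]
where $(K_\phi,K_\phi)\le(K',K')$, $X_1\in\mathfrak h$, and $\|X_2\|_{1/2}$ is as small
as we wish. Realize $X_1$ as a field $BK_1+K_2A+ZP_0$, and define the field $X_2$ by
the same equation. Both are traceless in the invertible case. Now $X_1$ contributes
nothing by \eqref{eq:ward}, and $X_2$ is controlled by \eqref{eq:cont}. The term
$K_\phi$ contributes $\E[\Phi(\Lambda^\epsilon)\tr^\circ\phi(AB)]+o(1)$. This settles
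the singular case.

In the invertible case, $X=I$ contributes
$\frac2\epsilon\E[\Phi(\Lambda^\epsilon)\Nc]+o(1)$. We have
$\epsilon\Nc=\zeta_p(\log)-\E\zeta_p(\log)$. Also $\tr^\circ\phi(AB)$ differs from
$\zeta_p(\phi)-\E\zeta_p(\phi)$ by a fixed multiple of $\Nc$ and an error $o(1)$ in
$L^2$. It is therefore enough to add a multiple of $\log$ to $\phi$. The limiting
variance is then $(K_\phi,K_\phi)+4\tau(X)^2/\epsilon^2$.
\end{proof}

\subsection{Dependence on the noise}
Regard $\xi_B$ as a distribution on a fixed circle $\mathbb T$ that contains a
neighborhood of $J$. Let $\|\cdot\|_{-r}$ be the norm of the Sobolev space
$H^{-r}(\mathbb T)$.

\begin{proposition}\label{prop:noise}
For every integer $r\ge1$ there is $C_r$ such that, uniformly over rigid $B,B'$ and
bounded $h$,
\[
\|P_{h,B}-P_{h,B'}\|_{\rm TV}\le C_r\|\xi_B-\xi_{B'}\|_{-r}+o(1).
\]
\end{proposition}

\begin{proof}
Put $F(B)=\E[\Xi\Psi]$. This is a smooth function of the non-zero $d\times d$ block of
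$B$, invariant under orthogonal conjugation. By continuity we may assume that the $b_j$
are distinct, and likewise the $b_j'$.

\medskip

{\bf Step 1: Higher derivatives.}
We have $\mathrm d_H\Psi=\Dc_{HB^+/2}\Psi$, and $\mathrm d$ commutes with $\nabla$. We
claim that, for $\mathsf c\in\Mc^{\otimes k}$,
\[
\langle\mathsf c,\mathrm d^k\Psi\rangle
=\sum_{j,l\le k}\langle T_{kjl}\mathsf c,\nabla^j\Psi_l\rangle,
\qquad T_{kjl}\text{ of order }k-j .
\]
For $k=1$ this is \eqref{eq:transfer}. Differentiate once more. If the derivative falls
on $T_{kjl}$, it raises the order by one. If it falls on $\Psi_l$, use
\eqref{eq:transfer} and distribute $\nabla^j$. Each $\nabla$ that leaves $\Psi_l$ then
raises the order by one. So Lemma \ref{lem:order} proves the claim by induction. With
\eqref{eq:IBP} we obtain
\begin{equation}\label{eq:higher}
|\mathrm d^kF|\le C_kp^{k/2}.
\end{equation}

\medskip

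{\bf Step 2: Divided differences.}
Let $B$ be diagonal and let $F_j=\partial F/\partial b_j$. Write $F[j_1,\dots,j_k]$ for
the divided differences of $b_j\mapsto F_j$. For $k\ge3$ and distinct indices, with
$j_{k+1}=j_1$, put
$B(t)=B+\sum_lt_l(e_{j_lj_{l+1}}+e_{j_{l+1}j_l})$. Then
\[
\partial_{t_1}\cdots\partial_{t_k}F(B(t))\big|_{t=0}=2F[j_1,\dots,j_k].
\]
To see this, conjugate by diagonal sign matrices. For an invariant function, this shows
that the mixed derivative in any non-empty proper subset of the $t_l$ vanishes at $0$.
Near $B$, the function $F$ is a smooth function of the power sums. By the chain rule,
the left side therefore depends only on the $F_j$, and linearly. So it suffices to treat
$F=\tr B^N$. Counting the walks that go once round the cycle gives $2N$ times the
complete symmetric polynomial of degree $N-k$ in the $b_{j_l}$, as required.

By \eqref{eq:higher}, with the second sum over distinct indices,
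\begin{equation}\label{eq:dd}
\sum_jF_j^2\le Cp,\qquad\sum F[j_1,\dots,j_k]^2\le C_kp^k .
\end{equation}

\medskip

{\bf Step 3: The gradient is a smooth function.}
We follow Campanato's argument. Let $J_p^+$ be the $p^{-\delta}$-neighborhood of $J_p$.
By (N1) and rigidity, an interval $I\subset J_p^+$ with $|I|\gtrsim p^{-\delta/2}$
contains at least $p|I|^{2-\delta}/C$ of the $b_j$.

Interpolate the $F_j$ at $k-1$ points $b_j\in I$ chosen uniformly at random. By Newton's
remainder formula and \eqref{eq:dd}, some choice gives a polynomial $P_I$ of degree at
most $k-2$ with
\[
\sum_{b_j\in I}|F_j-P_I(b_j)|^2
\le\frac{C|I|^{2(k-1)}p^k}{(p|I|^{2-\delta})^{k-1}}=Cp\,|I|^{\delta(k-1)} .
\]
A polynomial of bounded degree exceeds half of its maximum modulus on a subinterval of
fixed relative length. So if $I$, $I'$ and $I\cap I'$ have comparable lengths, then
$|P_I-P_{I'}|\le C|I|^{\delta(k-1)/2-1}$ on $I\cap I'$.

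For each $l$, take a smooth partition of unity $(\theta_I)$ on $J_p^+$ at scale
$2^{-l}$. Put $g_l=\sum\theta_IP_{I^*}$, where $I^*$ is the $2^{-l}$-neighborhood of $I$
in its component of $J_p^+$. Markov's inequality for polynomials gives
\[
\|g_{l+1}-g_l\|_{C^r}\le C2^{l(r+1-\delta(k-1)/2)} .
\]
The first bound in \eqref{eq:dd} gives $\|g_0\|_{C^r}\le C$. Take $k$ large in terms of
$r$ and $\delta$, and stop when $2^{-l}\asymp p^{-\delta/2}$. Extending a primitive of
$g_l$ to $\mathbb T$, we obtain $\phi$ such that
\[
\|\phi\|_{C^{r+1}}\le C_r,\qquad\sum_j|F_j-\phi'(b_j)|^2\le C_r .
\]

\medskip

{\bf Step 4: Interpolation.}
Take $B,B'$ diagonal and ordered. Then $B_t=(1-t)B+tB'$ is rigid. Let $\phi_t$ be the
function given by Step 3 for $B_t$. Since $\sum(b_j'-b_j)^2\le4p^{-2\delta}$, the
Cauchy--Schwarz inequality and Taylor's formula give
\[
\frac d{dt}F(B_t)=\sum_jF_j(B_t)(b_j'-b_j)
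=\xi_{B'}(\phi_t)-\xi_B(\phi_t)+O(p^{-\delta}).
\]
Integrate over $t\in[0,1]$.
\end{proof}

\section{Cram\'er--Rao lower bound}\label{sec:CR}

The noise is now random and satisfies Assumption \ref{ass}. Let $P_h$ be the law of
$\Lambda^\epsilon$ under $\vartheta+h/p$, with $\epsilon$ as in Section \ref{sec:calc}.

\begin{thm}[Local asymptotic normality]\label{thm:LAN}
The matrix $\Vc_\epsilon=\Vc+\epsilon^2\1\1^T$ is invertible. The likelihood ratios of
$(P_h)_{h\in\R^q}$ converge in finite-dimensional law to those of the Gaussian shift
experiment $(N(h,\Vc_\epsilon))_{h\in\R^q}$.
\end{thm}

We first identify the law of the linear statistics. For $\phi\in\Pc$, let
$\phi^\sharp\in\Pc$ represent the differential of
$\beta\mapsto\int\phi\,d(\nu\boxtimes\beta)$. In particular $\log^\sharp=\log$, and we
set $K_{\log}=0$. Dilating $\nu$, $\beta$ or $\mu$ has the same effect, so
\begin{equation}\label{eq:dil}
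\1\cdot\dot\mu(\phi)=\int t\phi'(t)\,d\mu=\int t(\phi^\sharp)'(t)\,d\beta .
\end{equation}

\begin{lemma}\label{lem:LSS}
Let $h_p\to h$, and let $\epsilon\ge0$ be arbitrary. Under $\vartheta+h_p/p$, jointly in
$\phi\in\Pc$,
\[
\zeta_p(\phi)\Longrightarrow
\zeta(\phi)=(h+\epsilon\Nc\1)\cdot\dot\mu(\phi)+\xi(\phi^\sharp)+\mathcal G(\phi).
\]
Here $\Nc,\xi,\mathcal G$ are independent, and $\mathcal G$ is centered Gaussian with
covariance $(K_\phi,K_{\tilde\phi})$. Moreover \eqref{eq:explicit} holds.
\end{lemma}

\begin{proof}
The case $\phi=\log$ is immediate. For a polynomial, condition on a rigid $B$. Lemma
\ref{lem:fluct} gives the fluctuations around the conditional mean. By Theorem
\ref{thm:known}(1), that mean is $p$ times a polynomial in the moments of $D$ and $B$.
These moments differ from those of $D_\vartheta$ and $B^\circ$ by $O_\P(1/p)$. A first
order expansion gives the limit.

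The first identity in \eqref{eq:fact} is algebraic. It stays true when $a,b$ are replaced
by any other pair, with the numbers $\omega_i,s,M$ unchanged. Taking determinants, for
large $z$,
\[
\tr\phi_z(AB)=\tr\phi_{\omega_1}(A)+\tr\phi_{\omega_2}(B)+p\log s
-\sum_{k\ge1}\tfrac1k\tr v^k .
\]
By freeness, $\tau(v^k)$ vanishes to second order under a variation of $\nu$ or $\beta$.
This gives $\dot\mu(\phi_z)$, and $\phi_z^\sharp=\phi_{\omega_2}$. By Lemma
\ref{lem:fluct}, the covariance of $\mathcal G$ is
$\sum_k\frac2k\langle v(z),v(\tilde z)\rangle^k$. We conclude with \eqref{eq:kernel}.
\end{proof}

\subsection{Proof of the LAN Theorem \ref{thm:LAN}}
Put $P^\circ=P_{0,B^\circ}$. Call a sequence of laws $P$ a \emph{tilt} if the following
holds. For each $\varepsilon>0$ there is a bounded continuous function $\varpi$ of
finitely many of the $\zeta_p(\phi)$, not depending on $p$, such that
\[
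\limsup_{p\to\infty}\|P-\varpi(\zeta_p)P^\circ\|_{\rm TV}\le\varepsilon .
\]
We show that, along a subsequence of any given subsequence, every $P_h$ is a tilt. This
will be enough, because the limit found in Step 4 does not depend on the subsequence.

\medskip

{\bf Step 1: Smooth deterministic perturbations.}
Let $g$ be a polynomial. Let $B_t$ solve $\dot B_t=B_tg(B_t)/p$ with $B_0=B^\circ$, and
put $B^g=B_1$. These matrices are rigid. In $H^{-3}(\mathbb T)$, the distribution
$\xi_{B^g}$ converges to $\xi_g:\phi\mapsto\int tg(t)\phi'(t)\,d\beta$. We show that
$P_{h,B^g}$ is a tilt.

Write $\E_t$ for the expectation with parameter $\vartheta+th/p$ and noise $B_t$. The
derivative of $\Psi$ along this path is $\frac1p\Dc_X\Psi$, where
$2X=\sum h_iU^TE_iU+g(B_t)$. Let $S$ be given by Proposition \ref{prop:score}. By Lemma
\ref{lem:LSS} and its proof, $S$ converges under $\E_t$ to $N(t\alpha,\varsigma^2)$ for
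some $\alpha$ and $\varsigma$, together with its first two moments. Here $\varsigma\le C$.
Uniformly in $t\in[0,1]$ and in $\Phi$,
\begin{equation}\label{eq:ODE}
\Big|\frac d{dt}\E_t[\Xi\Phi]-\E_t[\Xi\Phi\,(S-t\alpha)]\Big|\le\varepsilon+o(1).
\end{equation}
In integrated form this extends to all bounded $\Phi$. Taking $\Phi=\sin S$ gives
$|\alpha|e^{-\varsigma^2/2}\le\varsigma+1$. So $\alpha$ is also bounded independently of
$\varepsilon$.

Let $\chi_R$ be a smooth cutoff, equal to $1$ on $[-R,R]$ and supported in $[-R-1,R+1]$.
Put $\varpi_t=\chi_R(S)\exp\big((1-t)S-(1-t^2)\alpha/2\big)$. Then
$\dot\varpi_t=-(S-t\alpha)\varpi_t$. By \eqref{eq:ODE}, the derivative of
$\E_t[\Xi\Phi\varpi_t]$ is at most $Ce^R\varepsilon+o(1)$ in absolute value. Hence
\[
\limsup_{p\to\infty}\|P_{h,B^g}-\varpi_0P^\circ\|_{\rm TV}\le Ce^R\varepsilon+C/R^2 .
\]
Choose $R$ large, and then $\varepsilon$ small.

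\medskip

{\bf Step 2: Tightness of the noise.}
We show that, for each $\varepsilon>0$, there are $r\ge2$ and $R$ such that
\begin{equation}\label{eq:tight}
\liminf_{p\to\infty}\P\big(B\text{ is rigid and }\|\xi_B\|_{-r}\le R\big)\ge1-C\varepsilon .
\end{equation}
This is the argument of Minlos. Set $\xi_B=0$ when $B$ is not rigid. By (N3), the closed
sets $\{\phi:\sup_p\E\min(1,|\xi_B(\phi)|/j)\le\varepsilon\}$, for $j\ge1$, cover
$C^\infty(\mathbb T)$. By Baire's theorem there are $r$ and $c_1>0$ such that
$\E\min(1,|\xi_B(\phi)|)\le2\varepsilon$ whenever $\|\phi\|_{H^{r-1}}\le c_1$.

Take for $\phi$ an independent, truncated Gaussian Fourier series whose $l$-th
coefficient has standard deviation $(1+|l|)^{-r}/R$. For large $R$ it satisfies this
bound with probability at least $1-\varepsilon$. Removing the truncation, we find
$\E\min(1,\|\xi_B\|_{-r}|\Nc|/R)\le3\varepsilon$. This implies \eqref{eq:tight}.

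\medskip

{\bf Step 3: Mixing over the noise.}
Let $\mathcal K$ be the set of distributions $\xi$ with $\|\xi\|_{-r}\le R$ that vanish on
the functions which are locally constant near $J$. It is compact in $H^{-r-1}$. On the
event in \eqref{eq:tight}, the distance from $\xi_B$ to $\mathcal K$ in this space tends
to zero uniformly.

If $\phi\in H^{r+1}$ is annihilated by every $\xi_g$, then $\phi'=0$ on $J$. So $\phi$ is
a limit of functions that are locally constant near $J$. By the Hahn--Banach theorem,
$\mathcal K$ lies in the closure of the $\xi_g$.

Thus there are finitely many polynomials $g_j$ such that, on that event and for large $p$,
some $j$ satisfies $\|\xi_B-\xi_{B^{g_j}}\|_{-r-1}\le\varepsilon/C_{r+1}$. By Proposition
\ref{prop:noise}, $P_h$ is within $C\varepsilon+o(1)$ of a mixture of the $P_{h,B^{g_j}}$.
The weights do not depend on $h$. Along a diagonal subsequence they converge for each
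$\varepsilon\in\{1,\frac12,\frac13,\dots\}$. By Step 1, every $P_h$ is then a tilt.

\medskip

{\bf Step 4: The limit experiment.}
Let $\mathsf Q_h$ and $\mathsf Q^\circ$ be the limit laws of $\zeta_p$ under $P_h$ and
$P^\circ$. If $\varpi(\zeta_p)P^\circ$ approximates $P_h$ within $\varepsilon$, then
$\varpi(\zeta)\mathsf Q^\circ$ approximates $\mathsf Q_h$ within $\varepsilon$, by weak
convergence. For finitely many $h$, the corresponding variables $\varpi(\zeta_p)$ converge
jointly in law under $P^\circ$. Letting $\varepsilon\to0$, we see that the likelihood
ratios of $(P_h)$ converge to those of $(\mathsf Q_h)$.

By Lemma \ref{lem:LSS}, $\mathsf Q_h$ is the translate of the Gaussian law $\mathsf Q_0$
by $h\cdot\dot\mu$. By \eqref{eq:Lip}, these two laws are not singular when $h$ is small.
The Cameron--Martin theorem shows that $(\mathsf Q_h)$ is a Gaussian shift with finite
information
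\[
h^T\mathcal Ih=\sup_{\phi\in\Pc}
\frac{(h\cdot\dot\mu(\phi))^2}{\sigma(\phi,\phi)+\epsilon^2(\1\cdot\dot\mu(\phi))^2}.
\]
Since $\dot\mu$ is onto, $\mathcal I$ is invertible. By Hilbert space duality,
$u^T\mathcal I^{-1}u$ is the infimum of the denominator under the constraint
$\dot\mu(\phi)=u$. So $\mathcal I^{-1}=\Vc_\epsilon$. \qed

\subsection{Proof of the main results}\label{sec:end}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\pi$ be a continuous probability density on $\R^q$ with compact support. For an
estimator $\hat t$, define
\[
\mathsf r_p^\epsilon=\int\pi(h)\,\E_{\vartheta+h/p}\,
\ell\big(p\,|\hat t(\Lambda^\epsilon)-u\cdot(\vartheta+h/p)|\big)\,dh .
\]
Apply Theorem \ref{thm:LAN} and the asymptotic representation theorem
\cite[Chapters 7--9]{vdV} to $p(\hat t-u\cdot\vartheta)$, viewed in $[-\infty,\infty]$.
Its subsequential limits are randomized estimators in the Gaussian shift. So
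$\liminf\mathsf r_p^\epsilon$ is at least the Bayes risk in $N(h,\Vc_\epsilon)$. In turn,
this is at least the Bayes risk $\mathsf r(\pi)$ in the more informative experiment
$N(h,\Vc)$.

We remove the scale noise. Multiplying $\Lambda$ by $e^{\epsilon\Nc/p}$ amounts to
replacing $h$ by $h+\epsilon\Nc\1$. Change variables in the integral. Translations are
continuous in $L^1$, and $\ell$ is bounded and uniformly continuous. Hence
$\mathsf r_p^\epsilon-\mathsf r_p^0\to0$ as $\epsilon\to0$, uniformly in $p$ and
$\hat t$. This gives
\begin{equation}\label{eq:bayes}
\liminf_{p\to\infty}\mathsf r_p^0\ge\mathsf r(\pi).
\end{equation}
Let $\pi$ approximate wider and wider Gaussian priors. By Anderson's lemma,
$\mathsf r(\pi)$ tends to $\E\,\ell(\sqrt{u^T\Vc u}\,|\Nc|)$. This is the lower bound
in (1).

For the upper bound, take $\phi$ nearly optimal in \eqref{eq:V}. With $\epsilon=0$, put
\[
\hat t=u\cdot\vartheta+\tfrac1p\big(\zeta_p(\phi)-\E\,\xi(\phi^\sharp)\big).
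\]
By Lemma \ref{lem:LSS}, its rescaled error converges to $N(0,\sigma(\phi,\phi))$,
uniformly over bounded $h$. This proves (1).

For (2), let $Z$ have the limit law of $p\,u\cdot(\hat\vartheta-\vartheta)$. Apply
\eqref{eq:bayes} to $u\cdot\hat\vartheta-t/p$ with truncated quadratic losses. We get
$\E(Z-t)^2\ge u^T\Vc u$ for every real $t$. The variance is lower semicontinuous under
convergence in law, so (2) follows.

In the singular case, (3) is part of Theorem \ref{thm:LAN}. In the invertible case, let
$u\notin\R w$. Choose a small $h$ with $h\cdot w=0$ and $h\cdot u\ne0$. Apply
\eqref{eq:Lip} with $\epsilon=0$, along a sequence $h^{(p)}\to h$ such that
$\sum p_ih^{(p)}_i=0$. The Gaussian limit laws in Lemma \ref{lem:LSS} for $h$ and $0$ are
then not singular. So $(h\cdot\dot\mu(\phi))^2\le C\sigma(\phi,\phi)$ for all $\phi$, and
$u^T\Vc u>0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:speed}]
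Since $q\ge2$, there is $h$ with $h_i=2c_0$, $\sum_jp_jh_j=0$ and $|h|\le Cc_0$. Apply
\eqref{eq:Lip} with $\epsilon=0$, conditionally on $B$. For small $c_0$ and large $p$, the
probabilities of any event under $\vartheta$ and $\vartheta+h/p$ differ by at most
$\frac12$. Le Cam's two-point argument concludes.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:iid}]
Let $d=\min(p,n)$. Take for $b_j^\circ$ the quantile of order $(j-\frac12)/d$ of the
normalized continuous part of the Marchenko--Pastur law with ratio $p/n$. Since $c\ne1$,
its density is bounded and has square root edges away from zero. So (N1) holds with
$\delta=1/20$.

By \cite[Theorem 2.10]{BEKYY}, for each $\varepsilon>0$ we have
$\max_j|b_j-b_j^\circ|\le p^{-2/3+\varepsilon}$ with probability tending to one. This
gives (N2).

By \cite[Theorem 1.1]{BWZ}, linear statistics of $C^4$ functions, centered with the same
Marchenko--Pastur law, have a Gaussian limit. The limiting variance is that of Gaussian
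entries plus $\kappa c\,(\int t\phi'\,d\beta)^2$. This centering differs from ours by
$o(1)$, by the midpoint rule. This gives (N3). Now \eqref{eq:dil} and \eqref{eq:V} yield
$\Vc=\Vc_0+c\kappa\1\1^T$.

Finally, take Gaussian entries and reveal $U$ and $\mathbb X$. Independent variables
$e^{\vartheta_i}\chi^2_{np_i}$ are then sufficient. This experiment is LAN with
information $\diag(w_i/(2c))$. Its local minimax risk is at most that of the spectrum, so
Theorem \ref{thm:main}(1) gives $\Vc_0\ge\diag(2c/w_i)$. The bound on $\hat x_i$ follows
from the proof of Theorem \ref{thm:main}(2) and the delta method. It is positive because
$\kappa\ge-2$ and $w_i<1$.
\end{proof}

\appendix

\section{The spectral gap}\label{app}

We prove Lemma \ref{lem:gap}, which is a variant of the fact that random unitaries are
quantum expanders \cite{Hastings}. Put
\[
\mathcal Q(Z)=|[A,Z]|^2+|[B,Z]|^2+2|ZP_0|^2 .
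\]
Let $\alpha=\frac12$ in the invertible case and $\alpha=\beta(\{0\})/2$ in the singular
case. We first show that, with the required probability,
\begin{equation}\label{eq:proj}
\mathcal Q(P)\ge\gamma_0r\quad\text{for every orthogonal projection $P$ of rank }
r\le(1-\alpha)p .
\end{equation}

\medskip

{\bf One projection. }
Fix $P$. The empirical variance $s_D^2$ of the spectrum of $D$ is bounded below, and
\[
\E|[A,P]|^2=\frac{2r(p-r)\,p\,s_D^2}{(p-1)(p+2)}\ge r/C .
\]
The function $|[A,P]|$ is $C$-Lipschitz in $U$. By Theorem \ref{thm:known}(2), there is
$c_1>0$ such that, for large $p$,
\begin{equation}\label{eq:one}
\P\big(|[A,P]|\le c_1\sqrt r\big)\le2e^{-c_1pr}.
\end{equation}

\medskip

{\bf A net. }
Choose $c_2\in(0,1)$ with $32c_2\|D\|\le c_1$, and then $c_3>0$ with
$c_3\log(3/c_2)\le c_1/2$. There is $\eta>0$ such that, for large $p$, every interval of
length $\eta$ contains at most $c_3p$ eigenvalues of $B$ restricted to the range of
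$1-P_0$. We cover the set of rank $r$ projections with
$|[B,P]|^2+2|PP_0|^2\le\gamma_0r$.

Partition $\R$ into intervals of length $\eta$, with a uniformly random offset. Let
$\Pi_l$ be the corresponding spectral projections of $B$ on the range of $1-P_0$. Their
number is at most a constant $l_0$. For $P'=\sum\Pi_lP\Pi_l$, the average of $|P-P'|^2$
is at most
\[
2|PP_0|^2+\frac1\eta\sum_{j,k}P_{jk}^2|b_j-b_k|
\le\Big(\gamma_0+\frac{\sqrt{\gamma_0}}\eta\Big)r .
\]
Take $\gamma_0\le c_1^2/4$ so small that this is at most $c_2^2r$. Then
$|P-P'|\le c_2\sqrt r$ for one of at most $p+1$ decompositions.

A best rank $r$ approximation of $P'$ can be written $NN^T$, where $N$ is $p\times r$,
$\|N\|\le1$, and each column of $N$ lies in the range of one $\Pi_l$. It is within
$2c_2\sqrt r$ of $P$. There are at most $l_0^r$ assignments of the columns. For each of
them, $N$ lies in a ball of radius $\sqrt r$ in dimension at most $c_3pr$. So our set is
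covered by at most
\[
(p+1)\,l_0^r\,(3/c_2)^{c_3pr}
\]
subsets of diameter at most $8c_2\sqrt r$.

Pick one projection in each subset, and sum \eqref{eq:one} over these projections and over
$r$. Outside an event of probability $Ce^{-p/C}$, every projection in our set satisfies
$|[A,P]|\ge\frac12c_1\sqrt r$. This proves \eqref{eq:proj}. In the singular case, after
decreasing $\gamma_0$, the bound extends to all ranks, because
$|PP_0|^2\ge r+\tr P_0-p$.

\medskip

{\bf Cheeger's argument. }
Let $Z$ be symmetric, with eigenvalues $z_j$. In its eigenbasis,
\[
\mathcal Q(Z)=\sum_{j,k}\pi_{jk}(z_j-z_k)^2+2\sum_j(P_0)_{jj}z_j^2,
\qquad\pi_{jk}=A_{jk}^2+B_{jk}^2,
\]
and $\sum_k\pi_{jk}\le C$. Suppose that $Z\ge0$ and that its rank is covered by the above.
Apply \eqref{eq:proj} to $1_{\{Z^2>t\}}$ and integrate in $t$. By Cauchy--Schwarz,
\[
\gamma_0|Z|^2\le\sum_{j,k}\pi_{jk}|z_j^2-z_k^2|+2\sum_j(P_0)_{jj}z_j^2
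\le C\,\mathcal Q(Z)^{1/2}|Z| .
\]
Since $\mathcal Q(Z)\ge\mathcal Q(Z_+)+\mathcal Q(Z_-)$ for every symmetric $Z$, the
singular case follows.

In the invertible case, first subtract a median eigenvalue from $Z$. This does not change
$\mathcal Q$, and the positive and negative parts then have rank at most $p/2$. We obtain
$\mathcal Q(Z)\ge\gamma\,|Z-\frac1p(\tr Z)I|^2$, with $\gamma\le1$. Adding
$\frac1p(\tr Z)^2$ gives $L\ge\gamma$. \qed

\begin{thebibliography}{BEKYY14}
\small

\bibitem[ATV20]{ATV} O. Arizmendi, P. Tarrago and C. Vargas,
\emph{Subordination methods for free deconvolution},
Ann. Inst. Henri Poincar\'e Probab. Stat. 56 (2020).

\bibitem[BB07]{BB} S. Belinschi and H. Bercovici,
\emph{A new approach to subordination results in free probability},
J. Anal. Math. 101 (2007).

\bibitem[BCY10]{BCY} Z. Bai, J. Chen and J. Yao,
\emph{On estimation of the population spectral distribution from a high-dimensional
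sample covariance matrix}, Aust. N. Z. J. Stat. 52 (2010).

\bibitem[BEKYY14]{BEKYY} A. Bloemendal, L. Erd\H os, A. Knowles, H.-T. Yau and J. Yin,
\emph{Isotropic local laws for sample covariance and generalized Wigner matrices},
Electron. J. Probab. 19 (2014).

\bibitem[BES20]{BES} Z. Bao, L. Erd\H os and K. Schnelli,
\emph{On the support of the free additive convolution}, J. Anal. Math. 142 (2020).

\bibitem[Bia98]{Biane} P. Biane, \emph{Processes with free increments},
Math. Z. 227 (1998).

\bibitem[BWZ10]{BWZ} Z. Bai, X. Wang and W. Zhou,
\emph{Functional CLT for sample covariance matrices}, Bernoulli 16 (2010).

\bibitem[CES21]{CES} G. Cipolloni, L. Erd\H os and D. Schr\"oder,
\emph{Eigenstate thermalization hypothesis for Wigner matrices},
Comm. Math. Phys. 388 (2021).

\bibitem[CGKV23]{CGKV} R. Chhaibi, F. Gamboa, S. Kammoun and M. Velasco,
\emph{Estimation of large covariance matrices via free deconvolution: computational and
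statistical aspects}, arXiv:2305.05646.

\bibitem[C\'S06]{CS} B. Collins and P. \'Sniady,
\emph{Integration with respect to the Haar measure on unitary, orthogonal and symplectic
group}, Comm. Math. Phys. 264 (2006).

\bibitem[Dei25]{Deitmar} B. Deitmar,
\emph{Estimation of population linear spectral statistics by Marchenko--Pastur inversion},
arXiv:2504.03390.

\bibitem[FLS08]{FLS} R. Frank, E. Lieb and R. Seiringer,
\emph{Hardy--Lieb--Thirring inequalities for fractional Schr\"odinger operators},
J. Amer. Math. Soc. 21 (2008).

\bibitem[GN15]{GN} A. Guionnet and J. Novak,
\emph{Asymptotics of unitary multimatrix models: the Schwinger--Dyson lattice and
topological recursion}, J. Funct. Anal. 268 (2015).

\bibitem[Gob01]{Gobet} E. Gobet,
\emph{Local asymptotic mixed normality property for elliptic diffusion: a Malliavin
calculus approach}, Bernoulli 7 (2001).

\bibitem[Haa97]{Haagerup} U. Haagerup,
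\emph{On Voiculescu's $R$- and $S$-transforms for free non-commuting random variables},
Fields Inst. Commun. 12 (1997).

\bibitem[Has07]{Hastings} M. Hastings, \emph{Random unitaries give quantum expanders},
Phys. Rev. A 76 (2007).

\bibitem[Ji21]{Ji} H. C. Ji,
\emph{Regularity properties of free multiplicative convolution on the positive line},
Int. Math. Res. Not. (2021).

\bibitem[KV17]{KV} W. Kong and G. Valiant, \emph{Spectrum estimation from samples},
Ann. Statist. 45 (2017).

\bibitem[Mec19]{Meckes} E. Meckes,
\emph{The random matrix theory of the classical compact groups},
Cambridge University Press, 2019.

\bibitem[Mes08]{Mestre} X. Mestre,
\emph{Improved estimation of eigenvalues and eigenvectors of covariance matrices using
their sample estimates}, IEEE Trans. Inform. Theory 54 (2008).

\bibitem[MP13]{MP} J. Mingo and M. Popa,
\emph{Real second order freeness and Haar orthogonal matrices}, J. Math. Phys. 54 (2013).

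\bibitem[Odl88]{Odlyzko} A. Odlyzko,
\emph{On subspaces spanned by random selections of $\pm1$ vectors},
J. Combin. Theory Ser. A 47 (1988).

\bibitem[OMH13]{OMH} A. Onatski, M. Moreira and M. Hallin,
\emph{Asymptotic power of sphericity tests for high-dimensional data},
Ann. Statist. 41 (2013).

\bibitem[RMSE08]{RMSE} N. R. Rao, J. Mingo, R. Speicher and A. Edelman,
\emph{Statistical eigen-inference from large Wishart matrices}, Ann. Statist. 36 (2008).

\bibitem[Tar20]{Tarrago} P. Tarrago,
\emph{Spectral deconvolution of unitarily invariant matrix models}, arXiv:2006.09356.

\bibitem[Vas16]{Vasilchuk} V. Vasilchuk,
\emph{On the fluctuations of eigenvalues of multiplicative deformed unitary invariant
ensembles}, Random Matrices Theory Appl. 5 (2016).

\bibitem[vdV98]{vdV} A. W. van der Vaart, \emph{Asymptotic statistics},
Cambridge University Press, 1998.

\bibitem[Voi99]{Voiculescu} D. Voiculescu,
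\emph{The analogues of entropy and of Fisher's information measure in free probability
theory VI: liberation and mutual free information}, Adv. Math. 146 (1999).

\bibitem[YCND11]{YCND} J. Yao, R. Couillet, J. Najim and M. Debbah,
\emph{Fluctuations of an improved population eigenvalue estimator in sample covariance
matrix models}, arXiv:1108.5266.

\end{thebibliography}

\end{document}
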